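# Semi-parametric regression with irregular errors: Information bounds and the gain from additive modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially linear model, the classical information bound is the product of a design factor and the Fisher information of the error. Structure in the nonparametric part changes only the design factor. We develop the corresponding theory without assuming finite Fisher information, a shape constraint, or the existence of an error density. The Fisher information must be replaced by that of the error law smoothed at the scale at which the nonparametric part can be estimated, so structure changes both factors. Suppose that there are at least two nonparametric covariates, that the nonparametric part is a sum of $r$-variate functions of smoothness $s>r/2$, and that the error law has index $\alpha\in[0,2]$. We prove that the minimax rate for the parametric part is $n^{-(2s+r)/(2\alpha s+2r)+o(1)}$. When the information diverges logarithmically, we find the exact asymptotic minimax risk. For triangular errors, additivity in $d$ covariates then reduces the risk by the factor $(2s+d)/(2s+1)$, even if the parametric and nonparametric covariates are independent. We also give an estimator that adapts to unknown atoms, poles, jumps, cusps and zeros of the error law.

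## 1. Introduction

Yu, Mammen and Park [21] asked how much the parametric part of a regression model benefits from structure in its nonparametric part. They answered this for errors with finite Fisher information. In that case the benefit comes entirely from the dependence between the two groups of covariates, and it disappears in a randomized experiment. We show that other error laws produce a second kind of gain. It survives randomization, and it can be a power of the sample size.

The data are i.i.d. copies $(Y^i,\mathbf X^i,\mathbf Z^i)$, $1\le i\le n$, of a vector satisfying
$$
Y=\mathbf X^\top\beta+m(\mathbf Z)+\epsilon,\qquad m(\mathbf Z)=m_1(Z_1)+\cdots+m_B(Z_B). \tag{1}
$$
Here $\mathbf X\in\mathbb R^p$, each block $Z_j$ lies in $[0,1]^r$, and $d=Br$ is fixed. The error is independent of $(\mathbf X,\mathbf Z)$ and has law $G$. The partially linear model is the case $r=d$, and the partially linear additive model is the case $r=1$.

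Let $\eta(\mathbf Z)$ be the $L_2$-projection of $\mathbf X$ onto the sums of functions of single blocks, constants included, and put
$$
\Sigma=E[\mathbf X-\eta(\mathbf Z)][\mathbf X-\eta(\mathbf Z)]^\top .
$$
For an error density $g$ with Fisher information $I_g<\infty$, the information found in [21] is $I_g\Sigma$.

Our results replace $I_g$ by $J(\delta_n)$, the Fisher information of $G*N(0,\delta_n^2)$, where $\delta_n$ is the nonparametric rate. This gives the minimax exponent for every error law that has an index, including laws with atoms and densities that are rough everywhere. It gives the exact constant when $J$ grows like a power of the logarithm. The lower bounds hold for each fixed covariate distribution. The estimators need no smoothness of the design density or of $E(\mathbf X|\mathbf Z)$.

There are two main steps. The lower bounds compare (1) with a noiseless problem on a random subsample. The upper bounds use a score whose mean is almost linear in the shift of the error. We prove that such a score exists at essentially no cost in variance.

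Efficient estimation with finite Fisher information was studied in [5, 20, 21]. Irregular errors are treated in [10] for parametric models and in [8, 15] for nonparametric ones. Smoothed Fisher information was used for location estimation by Gupta *et al.* [7], and adaptive location and linear regression problems are studied in [3, 4]. The closest rate result is that of Reiß and Selk [19], with an antecedent in [11]. They obtain $n^{-(s+1/2)/(s+1)}$ for an integral of a univariate boundary function, with $s\le1$ and one-sided errors. This agrees with our exponent at $\alpha=r=1$. At $\alpha=0$ our exponent is that of randomized quadrature [1]. These works on irregular or noiseless observations do not cover the coefficient in (1).

## 2. Semi-parametric efficiency

Fix $s>0$ and $C_0\ge2$, and write $\nu=s/r$. Let $\mathcal M$ consist of the sums $\sum_jm_j(z_j)$ in which each $m_j$ has Hölder norm of order $s$ at most $C_0$. Suprema in minimax statements are over $|\beta|\le C_0$ and $m\in\mathcal M$, and stochastic orders are uniform over this set. Throughout, $\mathbf e\in\mathbb R^p$ is a unit vector.

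**Assumptions A.**

- **A1.** $|\mathbf X|\le1$, and $\mathbf Z$ has a density $q$ on $[0,1]^d$ with $C_0^{-1}\le q\le C_0$.
- **A2.** The coordinates of $\eta$ belong to $\mathcal M$, and the eigenvalues of $\Sigma$ are at least $C_0^{-1}$.
- **A3.** $E\epsilon=0$ and $E\epsilon^2<\infty$.

These assumptions allow $\mathbf X$ to be a non-additive function of $\mathbf Z$.

Let $g_\sigma$ be the density of $G*N(0,\sigma^2)$, and let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Define
$$
J(\sigma)=\int (g_\sigma')^2/g_\sigma,\qquad \omega(\delta)=\sup_{|u|\le\delta}H^2\big(G,G(\cdot-u)\big).
$$
The function $J$ is positive and non-increasing, and $J(\sigma)\le\sigma^{-2}$. We say that $G$ has *index* $\alpha\in[0,2]$ if
$$
\sigma^2J(\sigma)=\sigma^{\alpha+o(1)}\qquad(\sigma\to0).
$$
We call $G$ *logarithmic of order* $\lambda\ge0$ if $J(\sigma)\sim c_G\log^\lambda(1/\sigma)$ for some $c_G>0$. Such a law has index 2.

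For example, a law with an atom has index 0. Uniform and exponential laws have index 1, and a gamma law with shape $\alpha<2$ has index $\alpha$. A law with finite Fisher information is logarithmic of order 0, with $c_G=I_g$. The triangular law is logarithmic of order 1.

The following heuristic explains the theorems. A perturbation of $m_j$ of height $\delta$ needs a cell of volume $\delta^{1/\nu}$. It cannot be detected if $n\delta^{1/\nu}\delta^\alpha$ is small. Thus $m$ remains uncertain at the scale $\delta_n$ below, and this uncertainty blurs the error. We put
$$
a^*=\frac{\nu}{\alpha\nu+1},\qquad \delta_n=n^{-a^*},\qquad t_n=\{nJ(\delta_n)\}^{-1/2}.
$$
Then
$$
t_n=\delta_n^{1+1/(2\nu)+o(1)}=n^{-(2s+r)/(2\alpha s+2r)+o(1)}. \tag{2}
$$

The first theorem puts no condition on $G$. Let $\ell_n=1$ if $d\ge3$, and $\ell_n=\log n$ if $d=2$.

**Theorem 1.** *Assume A1 and $d\ge2$. There are $c>0$ and $n_0$, depending only on $s,r,B,C_0$, with the following property. For every law $G$, every $n\ge n_0$ and every $\delta>0$ with $\ell_n\delta^{1/\nu}\max\{1,n\omega(\delta)\}\le1$,*
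$$
\inf_{\hat\beta}\sup P\big(|\mathbf e^\top(\hat\beta-\beta)|\ge c\,\delta^{1+1/(2\nu)}\big)\ge1/4 .
$$

The next theorem is the main result.

**Theorem 2.** *Assume A1–A3 and $s>r/2$, and let $G$ have index $\alpha\in[0,2]$.*

*(i) If $d\ge2$, then for every $\kappa>0$*
$$
\liminf_n\inf_{\hat\beta}\sup P\big(|\mathbf e^\top(\hat\beta-\beta)|\ge n^{-\kappa}t_n\big)\ge1/4 .
$$
*There is an estimator with $|\tilde\beta-\beta|=o_p(n^\kappa t_n)$ for every $\kappa>0$.*

*(ii) If $G$ is logarithmic and $d\ge1$, then*
$$
\lim_{M\to\infty}\liminf_n\inf_{\hat\beta}\sup E\min\big\{nJ(\delta_n)[\mathbf e^\top(\hat\beta-\beta)]^2,\,M\big\}=\mathbf e^\top\Sigma^{-1}\mathbf e,
$$
*and the same holds with $\limsup$ in place of $\liminf$.*

*The lower bounds allow the estimator to know $G$ and the covariate distribution. The upper bounds use only $G,s,r,B$ and $C_0$.*

The proofs are in the Appendix. The restriction $d\ge2$ in (i) is needed. Take $d=s=1$ and $\epsilon=0$, and let $X$ be a random sign independent of $Z$. The closest two design points with opposite signs are $O_p(n^{-2})$ apart. Their responses give $\beta$ with error $O_p(n^{-2})$, whereas $t_n=n^{-3/2}$.

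We now compare the additive structure $r=1$ with the unstructured case $r=d$.

**Corollary 1.** *Let $d\ge2$ and $s>d/2$, and assume A1–A3 for both structures.*

*(i) If $G$ has index $\alpha<2$, additivity raises the minimax exponent strictly, from $(2s+d)/(2\alpha s+2d)$ to $(2s+1)/(2\alpha s+2)$.*

*(ii) If $G$ is logarithmic of order $\lambda$, the ratio of the asymptotic minimax risks $t_n^2\,\mathbf e^\top\Sigma^{-1}\mathbf e$ in the two models tends to*
$$
\Big(\frac{2s+d}{2s+1}\Big)^{\lambda}\,\frac{\mathbf e^\top\Sigma_{\rm PL}^{-1}\mathbf e}{\mathbf e^\top\Sigma_{\rm add}^{-1}\mathbf e}.
$$

This follows by substitution in Theorem 2. The second factor in (ii) is the gain found in [21], and it equals one when $\mathbf X$ and $\mathbf Z$ are independent. The first factor, like the gain in (i), does not depend on the covariate distribution.

## 3. Semi-parametric efficient estimation

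From now on $\nu>1/2$. Every auxiliary calculation uses fresh subsamples of size $N=\lfloor n/\log^5n\rfloor$, and $P_N$ denotes the average over one of them. Only $O(\log^4n)$ subsamples are needed, so $n-o(n)$ observations remain for the last step.

### 3.1. Backfitting on fresh subsamples

We use a stochastic approximation version of the projection idea behind smooth backfitting [13]. Undersmoothing on separate subsamples follows [16].

For an integer $1/h$, let $V^0$ be the space of piecewise polynomials of degree less than $s$ on the cubes of side $h$ in $[0,1]^r$. Let $V$ consist of the sums $\sum_jv_j(z_j)$ with $v_j\in V^0$. We normalize the components to have equal integrals. Let $\Pi$ be the projection onto $V$ with respect to Lebesgue measure, and let $K$ be its kernel.

Given a response $W$, start at $\hat\mu_0=0$ and iterate, each time on a new subsample,
$$
\hat\mu_{t+1}=\hat\mu_t+C_0^{-1}P_N\big[K(\cdot,\mathbf Z)\{W-\hat\mu_t(\mathbf Z)\}\big].
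$$
Let $\hat\mu$ be the result after $\lceil\log^2n\rceil$ steps. To define $\hat\mu^{\rm med}$, compute $\lceil\log^2n\rceil$ independent copies of $\hat\mu$. Expand their components in a fixed polynomial basis rescaled to each cube, and take the median of each coefficient.

**Lemma 1.** *Assume A1 and $Nh^r\to\infty$. Let $W=\mu(\mathbf Z)+U$, where $\mu$ is an element of $\mathcal M$ plus a constant of size at most $n$. Suppose that $E(U^2|\mathbf Z)\le v$ and $\|\Pi\{qE(U|\mathbf Z=\cdot)\}\|_\infty\le b$. Put $D^2=h^{2s}+b^2+v/(Nh^r)$. Then, for every fixed $w$,*
$$
\sup_zE\{\hat\mu(z)-\mu(z)\}^2\le CD^2,\qquad E\Big\{\int w(\hat\mu-\mu)\Big\}^2\le C\|w\|_2^2\,(h^{2s}+b^2+v/N).
$$
*Moreover, $\|\hat\mu^{\rm med}-\mu\|_\infty\le CD$ with probability tending to one.*

We obtain $\hat\eta$ by applying $\hat\mu$ to the coordinates of $\mathbf X$, with $h^s\asymp n^{-1/2}$. Here $b=0$ by the definition of $\eta$, and $Nh^r\to\infty$ because $\nu>1/2$.

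### 3.2. Profiling with linearizing scores

A pilot $(\hat\beta,\hat m)$, with $\hat m$ additive over the blocks, has *accuracy* $\rho$ and *shift* $c$ if
$$
|\hat\beta-\beta|+\|m-\hat m-c\|_\infty\le\rho .
$$
Its residual at a new observation is $\hat\epsilon=\epsilon+c+\Delta(\mathbf X,\mathbf Z)$, with $|\Delta|\le\rho$.

An ordinary score smoothed at a scale $\sigma$ near $\rho$ can leave a bias of order $\rho^2/\sigma$, which is much larger than $t_n$. We therefore ask for more. Fix a small $\kappa>0$ and put
$$
b(v)=\rho^{2-\kappa}+\rho^{\kappa/4}(v/n)^{1/2}.
$$
We call $\psi$ a *linearizing score with variance $v$* if, for all $|u|\le\rho$,
$$
|E\psi(\epsilon+c+u)-E\psi(\epsilon+c)-u|\le Cb(v),\qquad E\psi(\epsilon+c+u)^2\le v, \tag{3}
$$
where $C$ does not depend on $n$.

Removing higher derivatives by projection is the idea behind Bhattacharyya's bound [2] and higher-order orthogonality [12]. In general it increases the variance. The next lemma shows that the increase is negligible here.

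**Lemma 2.** *Let $G$ have an index, let $\rho\to0$, and put $\sigma=\rho^{1-\kappa}$. There is $\psi$ with $E\psi(\epsilon)=0$ such that, for $|u|\le\rho$,*
$$
|E\psi(\epsilon+u)-u|\le\rho^{2-\kappa},\qquad E\psi(\epsilon+u)^2\le\rho^{-o(1)}/J(\sigma).
$$
*If $G$ is logarithmic, the factor $\rho^{-o(1)}$ may be replaced by $1+o(1)$.*

Given a pilot and a score, we update as follows. Compute a new $\hat\eta$. On another subsample, let $\tilde{\mathbf X}^i$ be $\mathbf X^i-\hat\eta(\mathbf Z^i)$ minus its sample mean, and set
$$
\hat\beta^+=\hat\beta+\Big(\sum_i\tilde{\mathbf X}^i\mathbf X^{i\top}\Big)^{-1}\sum_i\tilde{\mathbf X}^i\psi(\hat\epsilon^i). \tag{4}
$$
For a target accuracy $\rho_+$, let $\hat m^+$ be $\hat\mu^{\rm med}$ with $h^s\asymp\rho_+/\log n$ and response
$$
W=\hat m(\mathbf Z)+\psi(\hat\epsilon)+\mathbf X^\top(\hat\beta-\hat\beta^+).
$$

The target accuracies are $\rho_t=n^{-a_t}$, where
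$$
a_0=0,\qquad a_{t+1}=F(a_t)-2\nu\kappa,\qquad F(a)=\frac{\nu\{1+(2-\alpha)a\}}{2\nu+1}.
$$
The map $F$ has fixed point $a^*$ and slope in $[0,2\nu/(2\nu+1)]$. For small $\kappa$, the sequence $a_t$ is therefore non-decreasing, with limit between $a^*-2\nu(2\nu+1)\kappa$ and $a^*-2\nu\kappa$. Choose $T\ge1$ with $a_T\ge a^*-2\nu(2\nu+2)\kappa$.

Step 0 uses the zero pilot and $\psi(x)=x$. Each step $t<T$ has target $\rho_{t+1}$. Step $T$ computes only (4), on all remaining observations. Its result is $\tilde\beta$.

**Theorem 3.** *Assume A1–A3. Regard $\alpha\in[0,2]$ as a tuning constant, and let $\kappa$ be small enough in terms of $\nu$. Suppose that at each step $1\le t\le T$, if the pilot has accuracy $\rho_t$, then with probability tending to one the score satisfies (3) with $\rho=\rho_t$ and $v=v_t\le2\rho_t^{2-\alpha-3\kappa}$. Then*
$$
\mathbf e^\top(\tilde\beta-\beta)=A_n+O_p\{b(v_T)+\rho_TN^{-1/2}\}.
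$$
*Given the auxiliary subsamples and all covariates, $A_n$ has second moment at most $\{1+o_p(1)\}v_T\,\mathbf e^\top\Sigma^{-1}\mathbf e/n$. In particular,*
$$
|\tilde\beta-\beta|=O_p\big(n^{-(2s+r)/(2\alpha s+2r)+C_\nu\kappa}\big). \tag{5}
$$

### 3.3. Adapting to an unknown error law

We consider three alternative conditions on $G$.

**Assumptions B.**

- **B1** (a singular point of order $\alpha<2$). Either $G$ has an atom and $\alpha=0$, or near some $x_0$ it has a density with
$$
g(x_0\pm t)=g_0+c_\pm t^\vartheta+o(t^\vartheta)\qquad(t\downarrow0).
$$
Here $(c_+,c_-)\ne0$, and $c_+\ne c_-$ if $\vartheta=0$. Moreover, either $g_0=0$ and $\alpha=1+\vartheta\in(0,2)$, or $g_0>0$ and $\alpha=1+2\vartheta\in(1,2)$.
- **B2.** $G$ has finite Fisher information $I_g$.
- **B3** (linear zeros). $G$ has an absolutely continuous density that vanishes at points $x_1,\dots,x_L$, and $(g')^2/g$ is integrable outside every neighborhood of these points. On each side of each $x_l$, either $g$ vanishes locally or $|g'|$ has a finite positive limit. The sum $c_G$ of these limits is positive.

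Let $\phi_1$ be a smooth, compactly supported density. Let $\phi_2(x)=\chi_1(x)/x$, where $\chi_1\ge0$ is smooth, even and compactly supported away from zero, with $\sum_{i\in\mathbb Z}\chi_1(2^ix)=1$ for $x\ne0$.

The dictionary $\Psi_n$ consists of all sums of at most $\log^2n$ terms $w\phi_l((x-y)/\tau)$, $l=1,2$. The parameters satisfy $|w|,|y|,\tau,1/\tau\le n^{\nu+1}$ and are multiples of $\exp(-\log^2n)$. Thus $\log\#\Psi_n=O(\log^4n)$. Put $k=\lceil3/\kappa\rceil$ and
$$
\psi^*(x)=\sup_{|u|\le k\rho}\big\{|\psi(x+u)|+\rho^{1-\kappa/2}|\psi'(x+u)|\big\}.
$$

Run the auxiliary steps of Section 3.2 for each trial value $\alpha'\in\{2,2-\kappa,2-2\kappa,\dots\}\cap[0,2]$. At each step $1\le t\le T$, with $\rho=\rho_t$, choose $\psi\in\Psi_n$ and the smallest $v\in[\rho^2,\rho^{2-\alpha'-3\kappa}]$ such that, on a new subsample,
$$
\begin{gathered}
\|\psi^*\|_\infty\le v/\rho,\qquad \rho^k\|\psi^{(k)}\|_\infty\le\rho^2,\qquad P_N\psi^*(\hat\epsilon)^2\le v,\\
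\sup_{|u|\le k\rho}\rho\,|P_N\psi'(\hat\epsilon+u)-1|\le b(v).
\end{gathered}\tag{6}
$$
Discard the run if no such pair exists. Carry out the last update for the smallest surviving $\alpha'$, and return zero if no run survives.

**Theorem 4.** *Assume A1–A3 and $s>r/2$, and let $\kappa$ be small. This estimator, which does not use $G$, has the following properties. Under B1 it satisfies (5). Under B2 and B3, the law $G$ is logarithmic of order 0 and 1, respectively, and for every $M$*
$$
\limsup_n\sup E\min\big\{nJ(\delta_n)[\mathbf e^\top(\tilde\beta-\beta)]^2,M\big\}\le(1+C_\nu\kappa)\,\mathbf e^\top\Sigma^{-1}\mathbf e .
$$
*Under B2 the factor $1+C_\nu\kappa$ can be omitted.*

Thus the exponent of Theorem 2 can be approached without knowing $G$ whenever a single singular point accounts for the index. Symmetry of $G$ is not required.

## 4. Numerical illustration

The table evaluates Theorem 2 for $s=2$ and $d=3$, with $X$ a random sign independent of $\mathbf Z$ and the errors centered. The design factor is $\Sigma=1$ in both models. The first three rows hold up to $n^{o(1)}$, and the last two are asymptotically exact.

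| Error law | Quantity | Unstructured | Additive |
|---|---|---|---|
| Any law with an atom | rate | $n^{-7/6}$ | $n^{-5/2}$ |
| Gamma, shape $1/2$ | rate | $n^{-7/8}$ | $n^{-5/4}$ |
| Uniform, exponential | rate | $n^{-7/10}$ | $n^{-5/6}$ |
| Triangular on $[-1,1]$ | risk | $7/(4n\log n)$ | $5/(4n\log n)$ |
| Standard normal | risk | $1/n$ | $1/n$ |

We have not determined the factor $n^{o(1)}$ for $\alpha<2$, the minimax rate for $s\le r/2$, or the cost of not knowing $G$ outside Assumptions B. We do not claim that the search in (6) is computationally efficient.

## Appendix

Constants $C$ may change from line to line, and $\zeta$ denotes a standard normal variable independent of everything else.

The lower bounds use a comparison with an erasure channel. The comparison and its tensorization are known in information theory [18], as is the role of the Hellinger diameter [17]. We prove the form that we need.

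**Lemma 3.** *Let $U_1,\dots,U_n$ take values in an interval of length $\delta$, and let $ES^2<\infty$. Let the $\epsilon^i$ be i.i.d. with law $G$ and independent of $(S,W,U)$. Let $\mathcal A$ contain each index, independently of everything else, with probability $p_\delta=\min\{1,2\omega(\delta)\}$. Then*
$$
E\{E(S\mid W,U+\epsilon)\}^2\le E\{E(S\mid W,\mathcal A,U_{\mathcal A})\}^2 .
$$

*Proof.* First consider one input $U$ with law $\pi$ and a centered function $f(U)$. Reduce $U+\epsilon$ to a finite partition, and let $k_u(y)$ be the cell probabilities given $U=u$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\Big(\int fk_u\,d\pi\Big)^2&=\tfrac14\Big(\iint\{f(u)-f(u')\}(k_u-k_{u'})\,d\pi\,d\pi\Big)^2\\
&\le\int k_u\,d\pi\cdot\iint\{f(u)-f(u')\}^2\big(\sqrt{k_u}-\sqrt{k_{u'}}\big)^2d\pi\,d\pi .
\end{aligned}
$$
Divide by $\int k_u\,d\pi$, sum over $y$, and refine the partition. This gives $\operatorname{var}E\{f(U)|U+\epsilon\}\le p_\delta\operatorname{var}f(U)$ for every $\pi$.

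Now let $W'$ collect all observed quantities other than $U_i+\epsilon^i$. Applying the last bound conditionally on $W'$ gives
$$
E\{E(S|W',U_i+\epsilon^i)\}^2\le(1-p_\delta)E\{E(S|W')\}^2+p_\delta E\{E(S|W',U_i)\}^2 .
$$
Use this to replace the noisy coordinates one at a time. ∎

**Proof of Theorem 1.** Put $h=\delta^{1/s}\le1$. Take a smooth $\chi$ supported in $(-1,1)^r$ and equal to one on $[-1/2,1/2]^r$. With $x_{jk}=z_j/h-k$, define
$$
m_\theta(z)=c_1\delta\sum_{j=1}^B\sum_{k\in\mathbb Z^r}\sum_{l\in\mathbb N_0^r}2^{-|l|}\theta_{jkl}\,\chi(x_{jk})\,x_{jk}^l .
$$
Let the $\theta_{jkl}$ be i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. For small $c_1$, we have $m_\theta\in\mathcal M$ and $\|m_\theta\|_\infty\le\delta/4$.

Put $t=c_2\delta h^{r/2}$ with $c_2\le1/4$. Let a random sign $S$ select $\beta=0$ or $\beta=t\mathbf e$. We apply Lemma 3 with $W$ the design and $U_i=\mathbf X^{i\top}\beta+m_\theta(\mathbf Z^i)$.

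Suppose that a finitely supported vector $a$, depending on the design and on $\mathcal A$, satisfies $m_a(\mathbf Z^i)=\mathbf e^\top\mathbf X^i$ for all $i\in\mathcal A$. The two conditional laws of $U_{\mathcal A}$ are then the images of the laws of $\theta$ and $\theta+ta$ under the same map. Their squared Hellinger distance is at most $Ct^2|a|^2$. For two equally likely hypotheses, $E\{E(S|\cdot)\}^2$ is at most the squared Hellinger distance. Hence
$$
E\{E(S|\text{data})\}^2\le E\min\{1,Ct^2|a|^2\}. \tag{7}
$$

We construct $a$ on the event $\mathcal E$ that $|Z_j^i-Z_j^{i'}|\ge n^{-3}$ for all $j$ and all $i\ne i'$. Its complement has probability $O(1/n)$. For $i\in\mathcal A$ and a block $j$, let
$$
\mathcal N_{ij}=\{i'\in\mathcal A\setminus\{i\}:|Z_j^{i'}-Z_j^i|_\infty\le2h\}.
$$
Choose $k$ such that $x^i=Z_j^i/h-k$ lies in $[-1/2,1/2]^r$, and write $x^{i'}=Z_j^{i'}/h-k$. The function
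$$
\chi(x)\prod_{i'\in\mathcal N_{ij}}\frac{\langle x-x^{i'},x^i-x^{i'}\rangle}{|x^i-x^{i'}|^2}
$$
equals one at observation $i$ and zero at all other observations in $\mathcal A$. Write it as $m_{a^{ij}}$. The norm $\sum_l2^{|l|}|w_l|$ of a polynomial $\sum_lw_lx^l$ is submultiplicative, and $1+\#\mathcal N\le2^{\#\mathcal N}$. Therefore
$$
(1+\#\mathcal N_{ij})|a^{ij}|^2\le C\delta^{-2}\prod_{i'\in\mathcal N_{ij}}\big(Ch/|Z_j^i-Z_j^{i'}|\big)^2 .
$$

Let $j(i)$ minimize the left side, and put $a=\sum_{i\in\mathcal A}\mathbf e^\top\mathbf X^i\,a^{ij(i)}$. Vectors belonging to different pairs $(j,k)$ are orthogonal. If $i\ne i'$ use the same pair, then $i'\in\mathcal N_{ij}$. Apply Cauchy–Schwarz within each pair, and bound the minimum over $j$ by the geometric mean:
$$
|a|^2\le C\delta^{-2}\sum_{i\in\mathcal A}\prod_{j=1}^B\prod_{i'\in\mathcal N_{ij}}\big(Ch/|Z_j^i-Z_j^{i'}|\big)^{2/B}.
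$$

On $\mathcal E$ each distance may be replaced by its maximum with $n^{-3}$. Given $\mathbf Z^i$, the factors belonging to different $i'$ are independent. We have $2/B<r$ if $d\ge3$, and $2/B=r$ if $d=2$. Thus
$$
\int_{|z|_\infty\le2h}\{h/(|z|\vee n^{-3})\}^{2/B}dz\le Ch^r\ell_n .
$$
Since $q\le C_0$ and $h^r\ell_n\le1$, the factor of each $i'$ has mean at most $1+Cp_\delta h^r\ell_n$. As $np_\delta h^r\ell_n\le2$, we get
$$
t^2E|a|^21_{\mathcal E}\le Cc_2^2\,h^rnp_\delta\,(1+Cp_\delta h^r\ell_n)^n\le Cc_2^2 .
$$
For small $c_2$ and large $n$, the right side of (7) is at most $1/4$. The total variation distance between the two mixtures, which equals $E|E(S|\text{data})|$, is then at most $1/2$. Every estimator therefore errs by at least $t/2$ with average probability at least $1/4$. ∎

**Proof of the lower bounds in Theorem 2.** We have $H\{g_\sigma,g_\sigma(\cdot-u)\}\le|u|J(\sigma)^{1/2}/2$. By convexity, $H^2(g_\sigma,g_{2\sigma})\le\sigma^2J(\sigma)$. If $\alpha>0$, summation over dyadic scales and weak lower semicontinuity of $H$ give
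$$
H^2(G,g_\sigma)\le\sigma^{\alpha-o(1)},\qquad\omega(\sigma)\le\sigma^{\alpha-o(1)}. \tag{8}
$$
For $\alpha=0$ these bounds are trivial. Part (i) follows from (2) and Theorem 1, with $\delta=n^{-a}$ and $a>a^*$ arbitrarily close to $a^*$.

For (ii), the loss is bounded and $nH^2(G,g_{1/n})\to0$ by (8). We may thus take the error density to be $g_{1/n}$. Its score $\varphi=g_{1/n}'/g_{1/n}$ is a conditional expectation of $-n\zeta$. So $E\varphi^4\le3n^4$, while $E\varphi^2=J(1/n)=n^{o(1)}$.

Let $\delta=n^{-a^*-\kappa}$, $h=\delta^{1/s}$ and
$$
m_\theta(z)=c_1\delta\sum_k\theta_k\chi(z_1/h-k).
$$
Here the $\theta_k$ are i.i.d. $N(0,\log^{-2}n)$ variables conditioned to lie in $[-1,1]$. Put $\mathbf w=\Sigma^{-1}\mathbf e/(\mathbf e^\top\Sigma^{-1}\mathbf e)$, and consider $\beta=t\mathbf w$ and $m=m_\theta-t\mathbf w^\top\eta$. These parameters are admissible for small $c_1$ and $t$. We have $\mathbf e^\top\beta=t$ and
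$$
Y^i=tV^i+m_\theta(\mathbf Z^i)+\epsilon^i,\qquad V=\mathbf w^\top\{\mathbf X-\eta(\mathbf Z)\}.
$$
The variable $V$ is bounded, $E(V|Z_1)=0$, and $EV^2=1/(\mathbf e^\top\Sigma^{-1}\mathbf e)$.

After $\theta$ is integrated out, this is a smooth location family given the design. Its information is $E(\sum_iV^iS_i)^2$, where $S_i=E\{\varphi(\epsilon^i)|\text{data}\}$ at $t=0$. The $S_i$ depend on the design only through the first block. The cross terms therefore vanish, and the information equals $\sum_iE(V^iS_i)^2$.

Apply Lemma 3 to the observations other than $i$, with $S=V^i\varphi(\epsilon^i)$ and with $W$ consisting of $Y^i$ and the design. Here $p_\delta\le\delta^2J(1/n)$. Choose a bump $k$ that equals one at $Z_1^i$. Given $(\mathbf X^i,\mathbf Z^i)$, the probability that its support contains an observation from $\mathcal A$ is at most
$$
Cnh^rp_\delta\le n^{-\kappa(2+1/\nu)+o(1)} .
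$$
This event contributes $o(1)$, since $E\varphi^2=n^{o(1)}$. On its complement, condition further on all coefficients other than $\theta_k$. We obtain
$$
E(V^iS_i)^2\le EV^2\cdot I_n+o(1),\qquad I_n=E\{E(\varphi(\epsilon)\mid\epsilon+c_1\delta\theta_k)\}^2 .
$$

To remove the truncation, let $\theta'$ be $N(0,\log^{-2}n)$ and put $Y'=\epsilon+c_1\delta\theta'$. Let $Q=1\{|\theta'|\le1\}$, $w=E(Q|Y')$ and $f=E(\varphi Q|Y')/w$. The probability $\pi_n=P(Q=0)$ decreases faster than any power of $n$. Since $f^2w\le E(\varphi^2Q|Y')$,
$$
(1-\pi_n)I_n=E(fw)^2+Ef^2w(1-w)\le\big\{J(c_1\delta/\log n)^{1/2}+n\pi_n^{1/2}\big\}^2+2n^2\pi_n^{1/2}.
$$
Hence the information is at most $\{1+o(1)\}(1+\kappa/a^*)^\lambda\,t_n^{-2}EV^2$.

The van Trees inequality [6] bounds the Bayes quadratic risk below by the reciprocal of the sum of the model information and the prior information. Use the squared cosine prior on $[-Mt_n,Mt_n]$, whose information is $\pi^2/(Mt_n)^2$. Projecting an estimator onto this interval reduces its normalized loss and makes that loss at most $4M^2$. The bound therefore holds for the loss truncated at $4M^2$. Now let $n\to\infty$, then $\kappa\to0$ and $M\to\infty$. ∎

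**Proof of Lemma 1.** Choose $\mu_h\in V$ with $\|\mu-\mu_h\|_\infty\le Ch^s$, and put $e_t=\hat\mu_t-\mu_h$. Then
$$
e_{t+1}=\mathcal Te_t+w_0+D_t,\qquad \mathcal Tf=f-C_0^{-1}\Pi(qf),
$$
where $\|w_0\|_\infty\le C(h^s+b)$ and the $D_t$ are martingale differences. On $V$, the operator $\mathcal T$ is symmetric with $L_2$-norm at most $\varrho=1-C_0^{-2}$.

Let $\Pi^0$ be the projection onto $V^0$, and let $q_j$ be the density of $Z_j$. We have $\Pi f=\sum_j\Pi^0(\int f\,dz_{-j})-(B-1)\int f$. Hence, for $f\in V$, the $j$th component of $\mathcal Tf$ is $f_j-C_0^{-1}\Pi^0(q_jf_j)$ plus a function bounded by $C\|f\|_2$. The first map acts on each cube separately and contracts the $L_2$-norm there by $\varrho$. On a cube, the normalized $L_2$-norm and the supremum norm of our polynomials are equivalent. Induction gives
$$
\|\mathcal T^tf\|_\infty\le C(1+t)\varrho^t\|f\|_\infty ,
$$
and so $\|Ee_t\|_\infty\le Cn(1+t)\varrho^t+C(h^s+b)$.

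Put $u_t=\sup_zEe_t(z)^2$. For $w\in V$, orthogonality of the $D_t$ and independence of the subsamples give
$$
\operatorname{var}\int we_t\le\frac{C\|w\|_2^2}{N}\sum_{i<t}\varrho^{2i}(v+h^{2s}+u_{t-1-i}). \tag{9}
$$
Take $w=K(z,\cdot)$, for which $\|w\|_2^2\le Ch^{-r}$. Since $Nh^r\to\infty$, induction gives $u_t\le C(n^2\varrho^t+D^2)$. At the last iteration the first term is smaller than any power of $n$. This proves the first bound, and (9) applied to $\Pi w$ proves the second.

Each of the $O(h^{-r})$ local coefficients of $\hat\mu$ has mean square error at most $CD^2$. By the inequalities of Chebyshev and Hoeffding, its median has error at most $CD$, except with probability $\exp(-c\log^2n)$. A union bound finishes the proof. ∎

**Proof of Theorem 3.** Suppose that the pilot has accuracy $\rho=n^{-a}$, with $a=a_t$, and shift $c$. Put $\Delta_m=m-\hat m-c$ and $c'=E\psi(\epsilon+c)$. By (3),
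$$
\psi(\hat\epsilon)=c'+\mathbf X^\top(\beta-\hat\beta)+\Delta_m(\mathbf Z)+R+\xi,
$$
where $|R|\le Cb(v)$, $E(\xi|\mathbf X,\mathbf Z)=0$ and $E(\xi^2|\mathbf X,\mathbf Z)\le v$. The constant $c'$ drops out of (4). By Lemma 1, the averages of $\tilde{\mathbf X}\mathbf X^\top$ and $\tilde{\mathbf X}\tilde{\mathbf X}^\top$ both tend to $\Sigma$.

Because $\Delta_m$ is additive, it is uncorrelated with $\mathbf X-\eta$. The average of $\tilde{\mathbf X}\Delta_m$ is therefore
$$
\int(\eta-\hat\eta)\{\Delta_m-E\Delta_m(\mathbf Z)\}\,q+O_p(\rho N^{-1/2})=O_p(\rho N^{-1/2}),
$$
by Lemma 1 and the independence of $\hat\eta$ and $\Delta_m$. Thus
$$
\hat\beta^+-\beta=\Big(\sum\tilde{\mathbf X}^i\mathbf X^{i\top}\Big)^{-1}\sum\tilde{\mathbf X}^i\xi^i+O_p\{b(v)+\rho N^{-1/2}\}. \tag{10}
$$
At step $T$ this is the asserted expansion.

It remains to show that the accuracies are achieved. Let $1\le t<T$ and $\rho_+=\rho_{t+1}$. We have $a_1\le a\le\nu$. For small $\kappa$ this gives
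$$
(2-\kappa)a\ge F(a),\qquad a+\tfrac12\ge F(a),\qquad(v/n)^{\nu/(2\nu+1)}\le2n^{-F(a)+3\nu\kappa/2}.
$$
Hence $|\hat\beta^+-\beta|$ and $b(v)$ are smaller than $\rho_+$ by a power of $n$, with probability tending to one. The response used for $\hat m^+$ is
$$
W=m(\mathbf Z)-(c-c')+\{\mathbf X^\top(\beta-\hat\beta^+)+R+\xi\}.
$$
Since $a_{t+1}<\nu$, we have $Nh^r\to\infty$. The third inequality above gives $v/(Nh^r)=o(\rho_+^2)$. By Lemma 1, the new pilot has accuracy $\rho_+$ and shift $c-c'$. All shifts are $o(n)$, because $|c'|\le\sqrt v$. Step 0 is the same calculation with bounded $\rho$ and $v$, and with $R=c=c'=0$.

Finally, (5) follows from (10) and $a_T\ge a^*-C_\nu\kappa$. Indeed, the exponent in (2) equals $\{1+(2-\alpha)a^*\}/2=a^*\{1+1/(2\nu)\}$, which is less than $2a^*$ and at most $a^*+1/2$. ∎

Lemma 2 rests on the following inequality. For a complex polynomial $Q$, write $\partial=d/dx$ and
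$$
\|Q\|_\tau^2=\int|Q(\partial)g_\tau'|^2/g_\tau,\qquad\text{so that }\|1\|_\tau^2=J(\tau).
$$

**Lemma 4.** *Fix an integer $k$ and $c\in(0,1)$, and let $G$ have an index. As $\sigma\to0$, uniformly over $P(z)=\prod_{i=1}^k(1+a_iz)$ with complex $|a_i|\le\sigma^c$,*
$$
\|P\|_\sigma^2\ge\sigma^{o(1)}J(\sigma).
$$
*If $G$ is logarithmic, the factor $\sigma^{o(1)}$ may be replaced by $1-o(1)$.*

*Proof.* We show that, below the largest $|a_i|$, the function $J$ can grow appreciably only near the $k$ scales $|a_i|$.

Let $Y$ have density $g_\tau$, and put $f_Q=Q(\partial)g_\tau'/g_\tau$. With $\mathrm{He}_j$ the Hermite polynomials, the corresponding ratio for $z^jQ$ at scale $(\tau^2+u^2)^{1/2}$ is
$$
(-u)^{-j}E\{f_Q(Y)\mathrm{He}_j(\zeta)\mid Y+u\zeta\}.
$$
By Jensen's inequality, $\|Q\|_\tau$ is non-increasing in $\tau$, and
$$
\|z^jQ\|_{2\tau}\le C_j\tau^{-j}\|Q\|_\tau . \tag{11}
$$
Fix $0<\kappa'<c/4$, put $M=\sigma^{-\kappa'}$, and let $2\sigma\le\tau\le1$.

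*Step 1: small factors can be removed.* Suppose that $P=P_1P_2$, where each factor of $P_2$ has $|a_i|\le\tau/M$. For a fixed integer $L$, let $A$ be the product of $\sum_{j<L}(-a_iz)^j$ over these factors. Then $AP_2=\prod\{1-(-a_iz)^L\}$ and $P_1=AP+(1-AP_2)P_1$. By (11),
$$
\|AP\|_\tau\le(1+C/M)\|P\|_\sigma,\qquad\|(1-AP_2)P_1\|_\tau\le CM^{-L}\sigma^{-k-1}.
$$
For $L$ large enough it follows that
$$
\|P_1\|_\tau\le(1+C/M)\|P\|_\sigma+\sigma. \tag{12}
$$

*Step 2: large factors limit the growth of $J$.* Suppose that $P_1$ has $l\ge1$ factors, all with $|a_i|\ge M\tau$. We claim that
$$
J(\tau)-J(2\tau)\le CM^{-1/14}\{\|P_1\|_\tau^2+J(\tau)\}+\sigma. \tag{13}
$$
The heat flow identity [14] states that $-\frac{d}{dt}J(\sqrt t)=\int f\{(\log f)''\}^2$ for $f=g_{\sqrt t}$. Integration by parts turns the right side into $\int(f'')^2/f-\frac13\int(f')^4/f^3$. By the monotonicity of $\|z\|_\tau$, it suffices to bound $3\tau^2\int(f'')^2/f$ for $f=g_\tau$.

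Rescale the line so that $M\tau=1$, and put $Q=\prod(z+1/a_i)$, the product being over the factors of $P_1$. This is a monic polynomial with bounded coefficients, and $\|Q\|_\tau\le\|P_1\|_\tau$. If $l=1$, then $|f''|\le|Q(\partial)f'|+|f'|$, and (13) follows.

Let $l\ge2$. Partition the line into unit intervals $I$, and put
$$
f_I=\sup_If,\qquad R_I=\int_I\frac{|Q(\partial)f'|^2+(f')^2}{f},\qquad A_I^2=\sum_{j=1}^{l+1}\int_I(f^{(j)})^2 .
$$
The interpolation inequality for intermediate derivatives gives
$$
A_I^2\le C\int_I\{|Q(\partial)f'|^2+(f')^2\}\le Cf_IR_I .
$$
If $A_I\le f_I/2$, then $f\ge f_I/2$ on $I$, and $\int_I(f'')^2/f\le CR_I$.

Otherwise $A_I\le CR_I$. Let $E_I=\{x\in I:f(x)\le\tau A_I\}$. The set $I\setminus E_I$ contributes at most $\tau A_I$ to $\tau^2\int(f'')^2/f$. On $I$ we have $|f''|\le CA_I$ and $|f''(x)-f''(y)|\le A_I|x-y|^{1/2}$. Divide $I$ into pieces of length $u\asymp\tau^{2/7}$. On each piece, either $|f''|\le2A_I\sqrt u$ throughout, or $|f''|\ge A_I\sqrt u$ throughout. In the second case $f$ is strongly convex or concave, so $E_I$ meets the piece in measure at most $C\tau^{1/2}u^{-1/4}$. Hence
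$$
\int_{E_I}|f''|\le CA_I\big(u^{1/2}+\tau^{1/2}u^{-5/4}\big)\le CM^{-1/7}R_I .
$$
The part of $\bigcup E_I$ where $\tau^2|f''|\le M^{1/14}f$ therefore contributes at most $CM^{-1/14}\sum_IR_I$.

For the remaining part, return to the original scale. The ratio $\tau^2f''/f$ is a conditional expectation of $\zeta^2-1$, so all its moments are bounded. For any $L$, the set where $\tau^2|f''|>M^{1/14}f$ thus contributes at most $C_L\tau^{-2}M^{-L}$. This is below $\sigma/3$ for large $L$, and (13) is proved.

*Step 3: combining the scales.* Consider the scales $\tau=2^j\sigma$, $j\ge1$. Let $\tau^*$ be the first one with $\max_i|a_i|\le\tau^*/M$. Then $\tau^*\le2M\sigma^c$. Since $J(\tau^*)\ge J(1)>0$, inequality (12) with $P_1=1$ gives
$$
J(\tau^*)\le\{1+o(1)\}\|P\|_\sigma^2 .
$$

Put $\bar J=\max\{J,\|P\|_\sigma^2\}$. Call a scale $\tau<\tau^*$ good if no $|a_i|$ lies in $(\tau/M,M\tau)$. At a good scale at least one factor is large, so (12) and (13) give
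$$
\bar J(\tau)/\bar J(2\tau)\le1+CM^{-1/14}.
$$
The product of these $O(\log(1/\sigma))$ ratios is $1+o(1)$. The other scales are covered by $k$ runs of consecutive scales, each spanning a ratio of at most $M^2$. Including the step from $\sigma$ to $2\sigma$, we obtain
$$
J(\sigma)\le\{1+o(1)\}\,\Omega^{k+1}\|P\|_\sigma^2,\qquad\Omega=\sup_{\sigma\le\tau\le2M\sigma^c}\frac{J(\tau)}{J(2M^2\tau)} .
$$
If $G$ has an index, then $\Omega\le\sigma^{-4\kappa'-o(1)}$. If $G$ is logarithmic, then $\limsup\Omega\le\{1-2\kappa'/(c-\kappa')\}^{-\lambda}$. Since $\kappa'$ is arbitrary, both assertions follow. ∎

**Proof of Lemma 2.** Let $k=\lceil3/\kappa\rceil$ and $\ell=\rho^{\kappa/2}$. In $L_2(g_\sigma)$, put $e_j=-g_\sigma^{(j+1)}/g_\sigma$. These functions have mean zero. Let real numbers $c_1,\dots,c_k$ attain
$$
R=\min\Big\{\Big\|e_0+\sum_{j=1}^kc_je_j\Big\|^2+J(\sigma)\sum_{j=1}^kc_j^2\ell^{-2j}\Big\}.
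$$
Since $R\le J(\sigma)$, we have $|c_j|\le\ell^j$. Hence $1+\sum c_jz^j=\prod(1+a_iz)$ with $|a_i|\le2\ell\le\sigma^{\kappa/3}$. By Lemma 4, $J(\sigma)/R\le\rho^{-o(1)}$, and $J(\sigma)/R\to1$ in the logarithmic case.

Put $\psi_0=(e_0+\sum c_je_j)/R$. The normal equations give
$$
\langle\psi_0,e_0\rangle=1,\qquad|\langle\psi_0,e_j\rangle|\le\ell^{-j}\{J(\sigma)/R\}^{1/2}\ \ (1\le j\le k),\qquad\|\psi_0\|^2\le1/R .
$$
Define $\psi(x)=E\psi_0(x+\sigma\zeta)$. Then $E\psi(\epsilon)=0$, and
$$
\psi(x+u)=E\big\{\psi_0(x+\sigma\zeta)\exp(u\zeta/\sigma-u^2/2\sigma^2)\big\}.
$$
Cauchy–Schwarz gives $E\psi(\epsilon+u)^2\le\exp(\rho^2/\sigma^2)/R$, which is the variance bound.

Expanding the exponential in Hermite polynomials gives
$$
E\psi(\epsilon+u)=u+\sum_{j\ge1}\frac{(-1)^ju^{j+1}}{(j+1)!}\langle\psi_0,e_j\rangle .
$$
The terms with $j\le k$ total at most $\rho^{2-\kappa/2-o(1)}$. Since $\|e_j\|\le\sqrt{(j+1)!}\,\sigma^{-j-1}$, the others total at most $CR^{-1/2}(\rho/\sigma)^{k+2}\le\rho^{3-o(1)}$. ∎

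**Proof of the upper bounds in Theorem 2.** Use the scores of Lemma 2 in Theorem 3. All shifts are zero, and
$$
v_t\le\rho_t^{(2-\alpha)(1-\kappa)-o(1)}\le\rho_t^{2-\alpha-3\kappa}.
$$
Thus (5) holds. In the logarithmic case,
$$
v_T\le\{1+o(1)\}/J(\rho_T^{1-\kappa})\le\{1+o(1)\}(1+C_\nu\kappa)^\lambda/J(\delta_n).
$$
The remainder in Theorem 3 is then $o_p(t_n)$, because $2a^*>1/2$. So the truncated risk has limit superior at most $(1+C_\nu\kappa)^\lambda\,\mathbf e^\top\Sigma^{-1}\mathbf e$. All bounds are uniform over the parameters and over the designs satisfying A1–A2. Letting $\kappa=\kappa_n\to0$ sufficiently slowly proves both assertions. ∎

**Proof of Theorem 4.** Condition on a pilot of accuracy $\rho=\rho_t$ and shift $c$, in the run with trial value $\alpha'$.

*Step 1: every solution of (6) is a linearizing score.* We have $\alpha'a_t\le2\nu/(2\nu+1)$. For small $\kappa$, every permitted $v$ therefore satisfies $v/\rho^2\le n^{1-c_3}$, for some $c_3>0$.

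Apply Bernstein's inequality and a union bound over $\Psi_n$ and over a grid of $u$ with mesh $\exp(-\log^2n)$. With probability tending to one, all the functions $f=(\psi^*)^2$ and $f=\psi'(\cdot+u)$ satisfy
$$
|P_Nf-Ef|\le n^{o(1)}\big\{(Ef^2/n)^{1/2}+\|f\|_\infty/n\big\}.
$$
Grid errors are smaller than any power of $n$. Suppose that $\|\psi^*\|_\infty\le v/\rho$, and that one of $P_N(\psi^*)^2$ and $E\psi^*(\hat\epsilon)^2$ is at most $v$. Then the other is at most $\{1+o(1)\}v$. Since $|\psi'(\cdot+u)|\le\rho^{\kappa/2-1}\psi^*$, we also get
$$
\sup_{|u|\le k\rho}\rho\,|(P_N-E)\psi'(\hat\epsilon+u)|=o\{b(v)\}. \tag{14}
$$

Let $(\psi,v)$ satisfy (6). For $|u|\le\rho$ we have $|\psi(\epsilon+c+u)|\le\psi^*(\hat\epsilon)$. This gives the variance bound in (3), with $\{1+o(1)\}v$ in place of $v$.

Put $\Lambda(u)=E\psi'(\epsilon+c+u)-1$ and $\mathcal S\Lambda(u)=E\Lambda(u+\Delta)$. Because $\epsilon$ is independent of $\Delta$, (6) and (14) give $\rho|\mathcal S\Lambda|\le2b(v)$ on $[-k\rho,k\rho]$. Now
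$$
\Lambda=\sum_{i=0}^{k-2}(1-\mathcal S)^i\mathcal S\Lambda+(1-\mathcal S)^{k-1}\Lambda .
$$
The last term is bounded by $\rho^{k-1}\|\psi^{(k)}\|_\infty\le\rho$. Hence $\rho|\Lambda|\le Cb(v)$ on $[-\rho,\rho]$, and integration gives (3). The proof of Theorem 3 therefore applies to every surviving run, whatever $G$ is.

*Step 2: solutions exist.* Put $\sigma=\rho^{1-\kappa}$. Suppose that $\psi$ is a sum of $O(\log n)$ dictionary terms, before rounding, and that for some $\sigma^2\le v_0\le C$
$$
\begin{gathered}
E\psi'(\epsilon)=1,\qquad E\psi^{(j)}(\epsilon)=O(1)\quad(2\le j<k),\\
\|\psi^{(j)}\|_\infty\le Cv_0\sigma^{-1-j}\quad(0\le j\le k),\qquad\sup_{|u|\le\rho}E\psi^*(\epsilon+u)^2\le v_0 .
\end{gathered}\tag{15}
$$
Then the first two conditions of (6) hold. Taylor's formula gives $E\psi'(\epsilon+u)=1+O(\rho)$ for $|u|\le(k+1)\rho$. By Step 1, the rounded version of $\psi(\cdot-c)$ satisfies (6) with $v=\{1+o(1)\}v_0$, whenever this value is permitted. In every surviving run the chosen $v$ is thus at most $\{1+o(1)\}v_0$. We now verify (15) in the three cases.

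*Case B1.* Let $\Gamma$ be the signed measure with density $c_\pm|t|^\vartheta$ on the two half-lines. For an atom at $x_0$, let $\Gamma$ be the point mass of the same size at zero, and put $\vartheta=-1$. For smooth compactly supported $f$ and $j\ge1$,
$$
Ef^{(j)}\{(\epsilon-x_0)/\sigma\}=\sigma^{1+\vartheta}\Big\{\int f^{(j)}d\Gamma+o(1)\Big\}.
$$
The functionals $f\mapsto\int f^{(j)}d\Gamma$, $1\le j\le k$, are linearly independent. Otherwise $\Gamma$ would solve a linear differential equation with constant coefficients, and so it would have a smooth density.

Finite combinations of translates and dilates of $\phi_1$ approximate any such $f$ in $C^k$, with bounded supports. We can therefore fix such combinations $f_1,\dots,f_k$ for which the matrix $(\int f_i^{(j)}d\Gamma)$ is invertible. For every $y\in\mathbb R^k$, some linear combination $\psi_y$ of the functions $f_i\{(\cdot-x_0)/\sigma\}$ then satisfies
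$$
\sigma^jE\psi_y^{(j)}(\epsilon)=y_j\ \ (1\le j\le k),\qquad\|\psi_y^{(j)}\|_\infty\le C|y|\sigma^{-1-\vartheta-j}\ \ (0\le j\le k). \tag{16}
$$
Take $y=(\sigma,0,\dots,0)$. An $O(\sigma)$-neighborhood of $x_0$ has probability $O(\sigma^{1+\vartheta})$ for an atom or if $g_0=0$, and $O(\sigma)$ if $g_0>0$. So (15) holds with $v_0=C\sigma^{2-\alpha}$.

*Case B2.* We have $I_g=\sup\{E\psi'(\epsilon)\}^2/E\psi(\epsilon)^2$, the supremum being over compactly supported $C^1$ functions [9, Section 4.4]. This formula also gives $J(\sigma)\to I_g$. By the approximation property of $\phi_1$, (15) holds with a fixed $\psi$ for any fixed $v_0>1/I_g$.

*Case B3.* Write $L_\sigma=\log(1/\sigma)$. We first show that $J(\sigma)\sim c_GL_\sigma$. On a side of $x_l$ where $|g'|$ has limit $c_l>0$, we have $(g_\sigma')^2/g_\sigma\sim c_l/|x-x_l|$, uniformly for $\sigma L_\sigma\le|x-x_l|\le1/L_\sigma$. This gives the lower bound.

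For the upper bound, let $w$ rise linearly from 0 to 1 as the distance to $\{x_1,\dots,x_L\}$ goes from $\sigma$ to $2\sigma$. The function $gw^2$ has information $\{c_G+o(1)\}L_\sigma$. The function $g(1-w^2)$ has mass $O(\sigma^2)$, and hence information $O(1)$ after smoothing. Information is subadditive and does not increase under smoothing, so the upper bound follows.

For a large fixed $i_0$, put
$$
\psi_0(x)=-A\sum_l\ \sum_{i_0\le i\le\log_2(1/\sigma)}2^i\phi_2\{2^i(x-x_l)\},
$$
with $A$ chosen so that $E\psi_0'(\epsilon)=1$. This function equals $-A/(x-x_l)$ at distances from $x_l$ between $C\sigma$ and a small constant. Direct integration gives $A\sim1/(c_GL_\sigma)$ and
$$
\sup_{|u|\le\rho}E\psi_0^*(\epsilon+u)^2\sim\frac1{c_GL_\sigma},\qquad\sigma^jE\psi_0^{(j)}(\epsilon)=O(\sigma/L_\sigma)\quad(2\le j\le k).
$$
The construction (16) also applies at a linear zero, with $\vartheta=1$. Use it with $y_1=0$ to cancel these higher derivatives. The correction has envelope second moment $O(L_\sigma^{-2})$. Hence (15) holds with $v_0=\{1+o(1)\}/J(\sigma)$.

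*Step 3: conclusion.* Put $\alpha=2$ under B2 and B3. By Step 2, the run with the smallest trial value $\alpha'\ge\alpha$ survives with probability tending to one. The selected value is therefore at most $\alpha+\kappa$. Theorem 3 gives (5), after enlarging $C_\nu$.

The selected run also has $\rho_T\le n^{-a^*+C_\nu\kappa}$. Under B2, Step 2 gives $v_T\le1/I_g+o_p(1)$. Under B3, it gives $v_T\le\{1+C_\nu\kappa+o_p(1)\}/J(\delta_n)$. In both cases the remainder in Theorem 3 is $o_p(t_n)$, and the risk bounds follow. ∎
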